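\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[A critical Hurst index]{A critical Hurst index for linear fractional
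neutral equations with infinite delay, a scalar control and matched noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider linear neutral equations of order $\alpha\in(\frac12,1]$ with
infinite delay and scalar delay kernels, whose generator is self-adjoint with
compact resolvent. A scalar control and a fractional Brownian motion of index
$H>\frac12$ act through the same vector, and the control may anticipate the
noise. Let $-\lambda_n$ be the distinct eigenvalues excited by this vector. If
$\sum\lambda_n^{-(2H-1)/\alpha}$ diverges, or if the exponent of convergence of
$(\lambda_n)$ exceeds $1/(2-\alpha)$, then any given deterministic target is
almost surely missed by all square-integrable controls. If the series converges
and the exponent is below $1/(2-\alpha)$, the noise can be cancelled at the
final time with finite mean energy. For the time-fractional heat equation on an
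interval with a constant control profile, cancellation is possible exactly when
$H>\frac12+\frac\alpha4$, whatever the delay kernels. In the same example we
show that a neutral point delay does change the reachable set, which grows
strictly after each delay interval, and we compute this set.

\medskip
\noindent\textbf{AMS Subject Classification:} 93B05, 93B03, 60G22, 35R11, 34K40.

\section{Introduction}

The paths of a fractional Brownian motion (fBm) $B^H$ become more regular as the
Hurst index $H$ increases, but they are never absolutely continuous. No
square-integrable function can therefore cancel the noise $dB^H$ on a time
interval. One may still hope to cancel its effect on the state of a system at one
prescribed time.

Fractional derivatives and neutral delays both make this question harder. The
first replaces the exponential damping of high modes by an algebraic one. The
second carries past irregularities forward in time, so that the solution
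operator need not be analytic in $t$.

Lakhel \cite{lak} stated an exact controllability theorem for equations that
combine these features, with a control that depends on the whole path of the
noise. He assumes that the semigroup is compact and that the control-to-state
operator $W$ has a bounded inverse. These assumptions are known to force the
state space to be finite dimensional \cite{tri,por}. In particular they do not
cover the example of \cite{lak}, a time-fractional heat equation with one scalar
control. We ask how much of the conclusion survives for such systems. We allow
anticipating controls, we do not insist on reaching every target, and we let the
noise enter in the same way as the control (\emph{matched noise}):
\begin{equation}\label{eq}
\left\{
\begin{aligned}
&d\big[J_t^{1-\alpha}(x(t)-g(x_t))\big]
 =[Ax(t)+f(x_t)+\sigma u(t)]\,dt+\sigma\,dB^H(t),\quad t\in[0,T],\\
&x(t)=0,\quad t\le0.
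\end{aligned}\right.
\end{equation}
Here $\frac12<\alpha\le1$ and $\frac12<H<1$. The operator $-A$ is positive
definite and self-adjoint, with compact resolvent, on a Hilbert space $X$, and
$\sigma\in X$. The terms $g$ and $f$ integrate the history
$x_t=x(t+\cdot)$ against arbitrary finite real measures, that of $g$ having no
atom at zero.

Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $-A$ that occur in
$\sigma$, and let $\rho$ be their exponent of convergence. Our main result,
Theorem \ref{main}, shows that if $\rho<1/(2-\alpha)$, the least mean energy
needed to bring the first $N$ modes to zero at time $T$ is comparable to
\[
\sum_{n\le N}\lambda_n^{-(2H-1)/\alpha}.
\]
If moreover the full series converges, the noise can be cancelled at time $T$.
If it diverges, or if $\rho>1/(2-\alpha)$, then with probability one no
square-integrable control reaches a given target, even the target $0$. Neither
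condition involves $g$ or $f$. For the heat equation on $(0,1)$ with
$\sigma\equiv1$, the critical index is $H=\frac12+\frac\alpha4$.

The neutral term is nevertheless not a negligible perturbation. In Theorem
\ref{stairs} we compute the range of $W$ for this heat equation when $g$ consists
of a point delay $r$ and a kernel of bounded variation. The range is described
by a weighted Bergman space, and it grows strictly each time $T$ passes a
multiple of $r$.

We now describe the closest earlier work. For fractional equations without
noise, L\"u and Zuazua \cite{lz} proved that the state cannot be brought to
permanent rest. Chorfi, Et-tahri and Maniar \cite{cem} proved that bounded
localized controls cannot steer all initial data of the time-fractional heat
equation to zero. Our system starts at rest, and the obstruction comes from the
noise. Maslowski and van Neerven \cite{mvn} relate equivalence of laws for
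equations driven by fBm to a deterministic control problem. The reachable space
of the classical heat equation with boundary controls does not depend on $T$
\cite{sei}. Following \cite{hkt,ors,knt}, Hartmann and Orsoni \cite{ho}
identified it as the Bergman space of a square, and Ervedoza, Le Balc'h and
Tucsnak \cite{elt} found classes of perturbations that preserve it. Micu,
Roven\c{t}a and Tucsnak \cite{mrt} study the Bergman regularity of that equation
under white boundary noise. To our knowledge, neither the criterion above nor
the growth caused by a neutral delay appears in this literature.

Section 2 fixes the assumptions and gathers three lemmas. The criterion is
proved in Section 3, and Section 4 treats the heat equation.

\section{Preliminaries}

Throughout, $T>0$, $\frac12<\alpha\le1$ and $\frac12<H<1$. We write $J^{1-\alpha}$
for convolution with $t^{-\alpha}/\Gamma(1-\alpha)$, with $J^0$ the identity. A
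hat denotes the Laplace transform. For a scalar function $\varphi$, we put
$\varphi_T=\varphi\mathbf 1_{(0,T)}$, and $\|\varphi\|$ is its norm in
$L^2(0,T)$. The positive constants $c,C$ may change from line to line.

Let $B^H$ be a real fBm and $I(\varphi)=\int_0^T\varphi(T-s)\,dB^H(s)$. We use
the spectral form of the isometry for Wiener integrals.

\begin{lemma}[see \cite{pt}]\label{iso}
There is $c_H>0$ such that, for real $\varphi\in L^2(0,T)$,
\[
\E I(\varphi)^2=c_H\int_\R|\widehat{\varphi_T}(iy)|^2|y|^{1-2H}dy
\le C\|\varphi\|^2 .
\]
\end{lemma}

The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{gauss}
If $(\xi_n)$ is a centred Gaussian sequence and $\sum\E\xi_n^2=\infty$, then
$\sum\xi_n^2=\infty$ almost surely.
\end{lemma}

\begin{proof}
Let $\tau_k$ be the eigenvalues of the covariance of $(\xi_1,\dots,\xi_N)$. Then
$\E\exp(-\sum_{n\le N}\xi_n^2)=\prod(1+2\tau_k)^{-1/2}
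\le(1+2\sum_{n\le N}\E\xi_n^2)^{-1/2}$, which tends to $0$.
\end{proof}

Given $0<b<1$ and positive numbers $\lambda_n$, put
\[
L_N(x)=\sum_{n\le N}\log\big(1+(x/\lambda_n)^b\big),\qquad x\ge0 .
\]
This function is increasing and concave with $L_N(0)=0$, hence subadditive.

\begin{lemma}\label{pl}
Let $F$ and $w$ be holomorphic in an open sector or half-plane $\mathcal O$ and
continuous on its closure, with $|\arg w|\le\vartheta<\pi/2$. Let $K>0$. Suppose
that $|F|e^{-KL_N(|w|^{1/b})}$ is bounded in $\mathcal O$ and is at most $M$ on
$\partial\mathcal O$. Then $|F|\le Me^{kL_N(|w|^{1/b})}$ in $\mathcal O$, where
$k=\lceil K/\cos\vartheta\rceil$.
\end{lemma}

\begin{proof}
For $|\arg z|\le\vartheta$ we have
$|1+z|\ge1+|z|\cos\vartheta\ge(1+|z|)^{\cos\vartheta}$. Hence
$Q=\prod_{n\le N}(1+w/\lambda_n^b)$ satisfies
$L_N(|w|^{1/b})\cos\vartheta\le\log|Q|\le L_N(|w|^{1/b})$. Apply the
Phragm\'en--Lindel\"of principle to the bounded function $F/Q^k$.
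\end{proof}

We now state the standing assumptions on \eqref{eq}. The space $X$ is a real
Hilbert space, and $-A$ is self-adjoint and positive definite with compact
resolvent. The vector $\sigma$ has infinitely many spectral components:
\[
\sigma=\sum_{n\ge1}\sigma_n,\qquad \sigma_n\ne0,\qquad
-A\sigma_n=\lambda_n\sigma_n,\qquad 0<\lambda_1<\lambda_2<\cdots .
\]
The delay terms are
\[
g(x_t)=\int_{(0,\infty)}x(t-s)\,m_g(ds),\qquad
f(x_t)=\int_{[0,\infty)}x(t-s)\,m_f(ds),
\]
where $m_g$ and $m_f$ are finite real measures and $m_g(\{0\})=0$.

The symbol of the equation is
\[
\Delta(p)=p^\alpha\big(1-\widehat{m_g}(p)\big)-\widehat{m_f}(p).
\]
It is real for $p>0$, and $\Delta(p)=p^\alpha(1+o(1))$ uniformly as
$\re p\to\infty$. Fix $\gamma\ge2$ such that
\begin{equation}\label{symbol}
\tfrac12|p|^\alpha\le|\Delta(p)|\le2|p|^\alpha,\qquad
|\arg\Delta(p)|\le\tfrac{3\pi}4\qquad(\re p\ge\gamma-1).
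\end{equation}
We shall use the elementary inequalities
\begin{equation}\label{elem}
|1+z|\ge\tfrac13(1+|z|),\qquad |1+z|\ge(1+|z|)^{-2}
\qquad(|\arg z|\le\tfrac{3\pi}4).
\end{equation}
For $\lambda>0$ they give $|\Delta(p)+\lambda|\ge|p|^\alpha/6$. Since
$\alpha>\frac12$, the Paley--Wiener theorem provides real functions $G_\lambda$
with
\[
\widehat{G_\lambda}(p)=\frac1{\Delta(p)+\lambda},\qquad
\sup_{\lambda>0}\int_0^\infty e^{-2(\gamma-1)t}G_\lambda(t)^2dt<\infty .
\]
When $g=f=0$, $G_\lambda(t)$ is the Mittag-Leffler kernel
$t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$.

\section{Controllability Result}

Solving the integral equation of \cite{lak} mode by mode with the Laplace
transform leads to the following definition.

\begin{definition}
The mild solution of \eqref{eq} is
\[
x(t)=\sum_{n\ge1}\Big(\int_0^tG_{\lambda_n}(t-s)u(s)\,ds
+\int_0^tG_{\lambda_n}(t-s)\,dB^H(s)\Big)\sigma_n .
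\]
We write $x(T)=Wu+Z$, where $W:L^2(0,T)\to X$ collects the first integrals and
the Gaussian vector $Z$ collects the second ones.
\end{definition}

The operator $W$ is Hilbert--Schmidt. Its range $\Ran W$ is therefore a
countable union of compact sets, and in particular a Borel set.

\begin{definition}
A control is a random element of $L^2(0,T)$, not necessarily adapted. A target
$x_1\in X$ is \emph{reached} if $x(T)=x_1$ almost surely for some control with
$\E\|u\|^2<\infty$. It is \emph{missed} if
\[
\PP\big(\text{there is }u\in L^2(0,T)\text{ with }Wu+Z=x_1\big)=0 .
\]
We denote by $\cE_N$ the least value of $\E\|u\|^2$ among the controls for which
$x(T)$ is almost surely orthogonal to $\sigma_1,\dots,\sigma_N$.
\end{definition}

Put
\[
\eta=\frac{2H-1}{\alpha},\qquad
\rho=\inf\Big\{b>0:\sum_n\lambda_n^{-b}<\infty\Big\}\in[0,\infty].
\]
The result is expressed through two conditions on the spectrum:
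\begin{itemize}
\item[$(\mathcal H.1)$] $\rho<1/(2-\alpha)$;
\item[$(\mathcal H.2)$] $\sum_n\lambda_n^{-\eta}<\infty$.
\end{itemize}

\begin{theorem}\label{main}
Under the standing assumptions of Section 2, the following hold.
\begin{itemize}
\item[(a)] If $(\mathcal H.1)$ holds, there is a constant $C$, independent of
$N$, such that
\[
C^{-1}\sum_{n\le N}\lambda_n^{-\eta}\le\cE_N\le C\sum_{n\le N}\lambda_n^{-\eta}.
\]
\item[(b)] If $(\mathcal H.1)$ and $(\mathcal H.2)$ hold, every target in
$\Ran W$ is reached and every other target is missed. Moreover $\Ran W$ contains
all the $\sigma_n$.
\item[(c)] If $(\mathcal H.2)$ fails, or if $\rho>1/(2-\alpha)$, every target in
$X$ is missed.
\end{itemize}
\end{theorem}

\begin{proof}
As in the method of Fattorini and Russell \cite{fr}, we pass to a moment problem.
We then count the dimensions of the span of the $G_{\lambda_n}$ that lie at time
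frequencies below $\omega$. Roughly, there are as many as there are eigenvalues
below $\omega^\alpha$. There are five steps, and no constant depends on $N$.

\step{Step 1.} \emph{Reduction to a trace.}
Let $E_N$ be the span of $G_{\lambda_1},\dots,G_{\lambda_N}$ in $L^2(0,T)$. For
$\varphi=\sum_{n\le N}a_nG_{\lambda_n}$, regarded on the whole half-line, we have
\begin{equation}\label{rat}
\widehat\varphi(p)=R(\Delta(p)),\qquad
R(\lambda)=\sum_{n\le N}\frac{a_n}{\lambda+\lambda_n}.
\end{equation}
If $\varphi_T=0$, then $R(\Delta(p))$ decays exponentially as $p\to+\infty$, so
$R=0$. Thus $\dim E_N=N$. The Gram--Schmidt process gives an orthonormal sequence
$(e_n)$ in $L^2(0,T)$ whose first $N$ terms span $E_N$. We extend $e_n$ by zero.

Put $v=u(T-\cdot)$. The coefficient of $\sigma_n$ in $x(T)$ is
$\langle v,G_{\lambda_n}\rangle+I(G_{\lambda_n})$. The first $N$ coefficients
vanish if and only if $\langle v,e_n\rangle=-I(e_n)$ for $n\le N$. Hence
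$\cE_N=\sum_{n\le N}\E I(e_n)^2$ and, almost surely,
\begin{equation}\label{range}
Z\in\Ran W\iff\sum_nI(e_n)^2<\infty .
\end{equation}
By Lemma \ref{iso} and Tonelli's theorem,
\begin{equation}\label{trace}
\cE_N=(2H-1)c_H\int_0^\infty\cN_N(\omega)\,\omega^{-2H}d\omega,\qquad
\cN_N(\omega)=\sum_{n\le N}\int_{-\omega}^\omega|\widehat{e_n}(iy)|^2dy .
\end{equation}
Any orthonormal basis of $E_N$ may be used to compute $\cN_N$.

\step{Step 2.} \emph{The lower bound.}

\step{Claim 1.} \emph{There is $C_0$ with the following property for all large
$\omega$. If $j$ is an integer with $\log\omega\le j\le\omega/\log\omega$, and
$[\omega^\alpha,2\omega^\alpha]$ contains at least $4j$ of the numbers
$\lambda_1,\dots,\lambda_N$, then $\cN_N(C_0\omega)\ge j$.}

\smallskip
Put $x=\omega^\alpha$ and let $\ell_1,\dots,\ell_{4j}$ be such eigenvalues. For a
real polynomial $\Phi$ of degree less than $2j$, set
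\[
R(\lambda)=\Phi(\lambda)\prod_{k\le4j}(1+\lambda/\ell_k)^{-1},\qquad
M=\max_{|\lambda|\le x}|\Phi(\lambda)| .
\]
By partial fractions, $R$ corresponds through \eqref{rat} to some
$\varphi\in E_N$. These functions form a space of dimension $2j$.

We have $|\Phi(\lambda)|\le M(1+|\lambda|/x)^{2j}$ on $\C$. Using
\eqref{symbol}, \eqref{elem} and $2\alpha\ge1$, we get
\[
|\widehat\varphi(p)|\le C^jM(1+|p|/\omega)^{-j}\qquad(\re p\ge\gamma).
\]
Invert the transform on $\re p=\gamma$ and recall that $\omega\le e^j$. It
follows that $\varphi$, extended by zero to $t<0$, belongs to $C^{j-2}(\R)$, and
\begin{equation}\label{deriv}
|\varphi^{(k)}(t)|\le C^jM\omega^ke^{\gamma t}\qquad(0\le k\le j-2).
\end{equation}

For large $\omega$, the set $\Delta([\omega,2\omega])$ contains $[1.1x,1.3x]$,
because $2^\alpha>1.4$. By Bernstein's bound on the growth of a polynomial off an
interval, $M$ is at most $C^j$ times the maximum of $|\Phi|$ on $[1.1x,1.3x]$.
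Splitting the Laplace integral at $T$ and using \eqref{deriv} with $k=0$, we find
\[
M\le C^j\max_{\omega\le p\le2\omega}|\widehat\varphi(p)|
\le C^j\big(\|\varphi\|+Me^{-\omega T/2}\big).
\]
Since $j\le\omega/\log\omega$, the last term can be absorbed for large $\omega$.
Thus $M\le C^j\|\varphi\|$.

Now impose $\varphi^{(k)}(T)=0$ for $0\le k\le j-2$. This leaves a subspace of
dimension at least $j$. On it, $\varphi_T\in C^{j-2}(\R)$, and \eqref{deriv} gives
\[
\|\varphi_T^{(j-2)}\|\le(C_1\omega)^{j-2}\|\varphi\| ,
\]
since $j\ge4$ for large $\omega$. By Plancherel's theorem, at most a fraction
$4^{-(j-2)}$ of $\int_\R|\widehat{\varphi_T}(iy)|^2dy=2\pi\|\varphi\|^2$ comes
from $|y|>2C_1\omega$. Summing over an orthonormal basis of the subspace proves
Claim 1 with $C_0=2C_1$.

\medskip
For $l\ge1$ let $\omega_l=2^{l/\alpha}$, and let $J_{l,N}$ be the number of
$n\le N$ with $2^l\le\lambda_n<2^{l+1}$. Put
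$j_l=\lfloor\min(J_{l,N}/4,\omega_l/\log\omega_l)\rfloor$. For large $l$ we have
$\cN_N(C_0\omega_l)\ge j_l-\log\omega_l$. This is trivial if $j_l<\log\omega_l$,
and follows from Claim 1 otherwise. Since $\cN_N$ is increasing and
$\omega_l^{1-2H}=2^{-l\eta}$, formula \eqref{trace} yields
\begin{equation}\label{lower}
\cE_N\ge c\sum_{l\ge1}\min\Big(J_{l,N},\frac{\omega_l}{\log\omega_l}\Big)
2^{-l\eta}-C .
\end{equation}

Under $(\mathcal H.1)$ we have $J_{l,N}\le C\omega_l^{\alpha b}$ for some $b<1$,
so the minimum is at least $cJ_{l,N}$. As $\cE_N\ge\cE_1>0$, the lower bound in
(a) follows.

If $(\mathcal H.2)$ fails, then $\cE_N\to\infty$, with or without
$(\mathcal H.1)$. Indeed, let $N\to\infty$ in \eqref{lower}. If the minimum is
the first entry for all large $l$, the series diverges with
$\sum\lambda_n^{-\eta}$. Otherwise infinitely many of its terms equal
$\omega_l^{2-2H}/\log\omega_l$, and these are unbounded.

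\step{Step 3.} \emph{The upper bound.}
Assume $(\mathcal H.1)$, and fix $b\ne\eta$ with $\rho<b<1/(2-\alpha)$. Then $b<1$
and $L_N(x)\le Cx^b$. For $\varphi\in E_N$ and $R$ as in \eqref{rat}, define
\[
P(\lambda)=\prod_{n\le N}\Big(1+\frac\lambda{\lambda_n}\Big),\qquad
\Phi=RP,\qquad h(p)=\int_0^\infty e^{-pt}\varphi(T+t)\,dt .
\]
Then $\Phi$ is a polynomial of degree less than $N$, the function $h$ is bounded
on $\re p\ge\gamma$, and
\begin{equation}\label{split}
R(\Delta(p))=\widehat{\varphi_T}(p)+e^{-pT}h(p).
\end{equation}
From $1+t\le(1+t^b)^{1/b}$ and \eqref{elem} we obtain
\begin{equation}\label{prod}
|P(\lambda)|\le e^{L_N(|\lambda|)/b}\ \text{ on }\C,\qquad
|P(\lambda)|\ge e^{-2L_N(|\lambda|)/b}\ \text{ if }|\arg\lambda|\le\tfrac{3\pi}4 .
\end{equation}

The next claim takes the place of the classical estimates for exponential sums
on a bounded interval \cite{sch}. It uses no analyticity in $t$ and no separation
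of the eigenvalues.

\step{Claim 2.} \emph{For $\lambda\in\C$ and $\re p\ge\gamma$,}
\[
|\Phi(\lambda)|\le Ce^{CL_N(|\lambda|)}\|\varphi\|,\qquad
|h(p)|\le Ce^{CL_N(|p|^\alpha)}\|\varphi\| .
\]

Since $b(2-\alpha)<1$, we can choose $\psi\in(0,\alpha\pi/2)$ with
$b(\pi-\psi)<\pi/2$. For a large $x_0$, to be fixed below, let
\[
V=\{\lambda:|\arg(\lambda-x_0)|\le\psi\},\qquad M=\sup_V|R|<\infty .
\]
Until $x_0$ is fixed, the constants do not depend on it. On $V$, \eqref{prod} and
subadditivity give
$|\Phi(\lambda)|\le Me^{L_N(x_0)/b}e^{L_N(|\lambda-x_0|)/b}$. Apply Lemma
\ref{pl} in $\C\setminus V$ with $w=(x_0-\lambda)^b$ and $K=1/b$. Its boundedness
assumption holds because $\deg\Phi<N$. We get
\begin{equation}\label{phi}
|\Phi(\lambda)|\le Me^{Cx_0^b+CL_N(|\lambda|)}\qquad(\lambda\in\C).
\end{equation}
By \eqref{symbol}, \eqref{split}, \eqref{prod} and \eqref{phi},
\begin{equation}\label{tail}
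|h(p)|\le C(M+\|\varphi\|)\,e^{Cx_0^b+CL_N(|p|^\alpha)}
\end{equation}
on the line $\re p=\gamma$. Lemma \ref{pl} with $w=p^{\alpha b}$ extends
\eqref{tail} to $\re p\ge\gamma$, with a larger $C$.

Let $\lambda\in V$ and $p_*=\lambda^{1/\alpha}$. Then $|\lambda|\ge x_0$ and
$|\arg p_*|\le\psi/\alpha<\pi/2$. On the circle $|p-p_*|=\frac12\re p_*$ we have
$|p^\alpha-\lambda|\ge c|\lambda|$, while $\Delta(p)-p^\alpha=o(|\lambda|)$ as
$x_0\to\infty$. For large $x_0$, Rouch\'e's theorem gives a point $p$ inside this
circle with $\Delta(p)=\lambda$. It satisfies $\re p\ge\max(\gamma,c|p|)$ and
$x_0\le2|p|^\alpha$. Hence \eqref{split} and \eqref{tail} give
\[
|R(\lambda)|\le\sqrt T\,\|\varphi\|
+C(M+\|\varphi\|)\,e^{C|p|^{\alpha b}-cT|p|}.
\]
As $\alpha b<1$, we can fix $x_0$ so large that the last term is at most
$\frac12(M+\|\varphi\|)$. Taking the supremum over $V$ gives $M\le C\|\varphi\|$.
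Claim 2 now follows from \eqref{phi} and \eqref{tail}.

\step{Claim 3.} \emph{For $\omega\ge\gamma$ we have $\cN_N(\omega)\le CJ$, where
$J=L_N(\omega^\alpha)+\log\omega$.}

\smallskip
On the circle $\mathcal C=\{|\zeta-\gamma|=4\omega\}$ put
\[
U(\zeta)=e^{\zeta T}\widehat{\varphi_T}(\zeta)\ \text{ if }\re\zeta<\gamma,
\qquad U(\zeta)=-h(\zeta)\ \text{ if }\re\zeta>\gamma .
\]
Then $|U|\le e^{CJ}\|\varphi\|$, by the Cauchy--Schwarz inequality on the left
half and by Claim 2 on the right half. Let $p=iy$ with $|y|\le\omega$. Adding
Cauchy's formulas for the two half-discs and using \eqref{split}, we obtain
\begin{equation}\label{cauchy}
e^{pT}\widehat{\varphi_T}(p)
=\frac1{2\pi i}\int_{\mathcal C}\frac{U(\zeta)}{\zeta-p}\,d\zeta
+\frac1{2\pi i}\int_{\gamma-4i\omega}^{\gamma+4i\omega}
\frac{e^{\zeta T}R(\Delta(\zeta))}{\zeta-p}\,d\zeta .
\end{equation}
For an integer $m\ge1$, let $E'\subset E_N$ be defined by the conditions
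\[
\Phi^{(k)}(0)=0,\qquad
\int_{\mathcal C}U(\zeta)(\zeta-\gamma)^{-k-1}d\zeta=0\qquad(0\le k<m).
\]
They are linear in $\varphi$, and $E'$ has real codimension at most $3m$.

Let $\varphi\in E'$. Since $|p-\gamma|\le2\omega$, expanding the Cauchy kernel
about $\gamma$ bounds the first term of \eqref{cauchy} by
$2^{-m}e^{CJ}\|\varphi\|$. In the second term, $|\zeta-p|\ge\gamma$ and
$|\Delta(\zeta)|\le10\omega^\alpha$. Claim 2 and the Schwarz lemma in the disc of
radius $20\omega^\alpha$ give $|\Phi(\Delta(\zeta))|\le2^{-m}e^{CJ}\|\varphi\|$.
By \eqref{prod} and $\omega\le e^J$, the second term obeys a bound of the same
form. Taking $m=\lceil C'J\rceil$ with $C'$ large, we get
\[
|\widehat{\varphi_T}(iy)|\le\omega^{-1}\|\varphi\|
\qquad(\varphi\in E',\ |y|\le\omega).
\]
Thus, for each such $y$, the sum of $|\widehat{\varphi_T}(iy)|^2$ over an
orthonormal basis of $E'$ is at most $2\omega^{-2}$. Each of the remaining basis
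vectors of $E_N$ contributes at most $2\pi$ to $\cN_N(\omega)$. Hence
$\cN_N(\omega)\le4/\omega+6\pi m$, which proves Claim 3.

\medskip
For $\omega\le\gamma$, Bessel's inequality gives $\cN_N(\omega)\le2T\omega$. So
\eqref{trace} and Claim 3 imply
\[
\cE_N\le C+C\int_1^\infty L_N(x)\,x^{-\eta-1}dx .
\]
If $b<\eta$, the integral is bounded, since $L_N(x)\le Cx^b$. If $b>\eta$, we use
$\int_0^\infty\log(1+(x/\lambda_n)^b)x^{-\eta-1}dx=C\lambda_n^{-\eta}$. In both
cases we obtain the upper bound in (a).

\step{Step 4.} \emph{If $\rho>1/(2-\alpha)$, then $\cE_N\to\infty$.}
Choose $b$ with $1/(2-\alpha)<b<\rho$, so that $\pi/(2b)+\alpha\pi/2<\pi$. For
$\re p$ large we then have $|\Delta(p)+\lambda|\ge c|p|^\alpha$ throughout the
sector $|\arg\lambda|<\pi/(2b)$. Hence $\lambda\mapsto G_\lambda$ extends to a
bounded holomorphic map from this sector to $L^2(0,T;\C)$.

Let $E$ be the closed span of all the $G_{\lambda_n}$, and let $v\perp E$. The
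function $\lambda\mapsto\int_0^TG_\lambda v\,dt$ is bounded and holomorphic in the
sector, and it vanishes at every $\lambda_n$. The map $\lambda\mapsto\lambda^b$
sends the sector to a half-plane, where these zeros violate the Blaschke
condition because $\sum\lambda_n^{-b}=\infty$. So the function is zero, and
$G_\lambda\in E$ for all $\lambda>0$. This is the usual proof of completeness in
theorems of M\"untz type; see \cite{djr} for background on Mittag-Leffler
systems.

Now $\lim\cE_N$ is the trace on $E$ of the bounded nonnegative form
$\E I(\varphi)^2$. Step 2 applies to any sequence that increases to infinity.
Applied to $\lambda_n'=\log(n+1)$, it shows that the trace is already infinite on
the closed span of the $G_{\lambda_n'}$, which is contained in $E$.

\step{Step 5.} \emph{Conclusion.}
In case (c), Steps 2 and 4 give $\sum\E I(e_n)^2=\infty$. By Lemma \ref{gauss} and
\eqref{range}, $\PP(Z\in\Ran W)=0$. Let $Z'$ be an independent copy of $Z$. Since
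$Z-Z'$ has the law of $\sqrt2Z$, for every $x_1\in X$ we have
\[
\PP(x_1-Z\in\Ran W)^2\le\PP(Z-Z'\in\Ran W)=0 .
\]

In case (b), part (a) gives $\sum\E I(e_n)^2<\infty$. The target $x_1=Wu_1$ is
reached by
\[
u(s)=u_1(s)-\sum_nI(e_n)\,e_n(T-s).
\]
Since $Z\in\Ran W$ almost surely, targets outside $\Ran W$ are missed.

Finally fix $n$. The coefficient in \eqref{rat} is
$a_n=\Phi(-\lambda_n)/P'(-\lambda_n)$. The denominator has a nonzero limit as
$N\to\infty$, because $\sum1/\lambda_k<\infty$. By Claim 2, the functional
$\varphi\mapsto a_n$ is bounded on $\bigcup_NE_N$. If $v\in L^2(0,T)$ represents
it, then $u=v(T-\cdot)$ satisfies $Wu=\sigma_n$.
\end{proof}

\begin{remark}
The only case left undecided is that in which $(\mathcal H.2)$ holds and
$\rho=1/(2-\alpha)$. Since $(\mathcal H.2)$ implies $\rho\le\eta$, this requires
$H\ge1/(2-\alpha)$. So for $H<1/(2-\alpha)$, and in particular for $\alpha=1$, the
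target $0$ is reached if and only if $(\mathcal H.2)$ holds.

If $\lambda_n\asymp n^q$ with $q>2-\alpha$, the criterion reads
$H>\frac12+\frac\alpha{2q}$. If $q<2-\alpha$, no value of $H$ suffices.
\end{remark}

\begin{remark}
The control in (b) anticipates the noise, as does that of \cite{lak}, and we do
not claim that it can be chosen adapted. Part (c) and the lower bound in (a) apply
in particular to adapted controls. Part (c) also persists for a deterministic
nonzero history, which only translates the target, and for an additional nonlinear
drift $\sigma f_0(t,x_t)$ that is square integrable along trajectories, which can
be absorbed into $u$.

Our neutral terms are linear and do not smooth in space, whereas those of
\cite{lak} take values in the domain of a fractional power of $-A$. The case
$g=f=0$ belongs to both settings.
\end{remark}

\section{Example}

We return to the time-fractional heat equation with one control, and take
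$X=L^2(0,1)$, $A=\partial_\xi^2$ with Dirichlet conditions, and $\sigma\equiv1$:
\begin{equation}\label{heat}
\left\{
\begin{aligned}
&d\big[J_t^{1-\alpha}(x(t,\xi)-g(x_t)(\xi))\big]
=\big[\partial_\xi^2x(t,\xi)+f(x_t)(\xi)+u(t)\big]dt+dB^H(t),\\
&x(t,0)=x(t,1)=0,\qquad x(t,\cdot)=0\ \text{ for }t\le0 .
\end{aligned}\right.
\end{equation}
Here $\lambda_n=(2n-1)^2\pi^2$ and $\rho=\frac12$, so $(\mathcal H.1)$ holds.
Theorem \ref{main} gives the following.

\begin{corollary}
For \eqref{heat}, with any $m_g$ and $m_f$ as in Section 2, the targets in
$\Ran W$ are reached if $H>\frac12+\frac\alpha4$. Every target is missed if
$H\le\frac12+\frac\alpha4$. At the critical index $\cE_N\asymp\log N$, and below
it $\cE_N\asymp N^{1-(4H-2)/\alpha}$.
\end{corollary}

We now show that $\Ran W$ does depend on the neutral term. Let
\begin{equation}\label{point}
g(x_t)=\kappa\,x(t-r)+\int_0^\infty k(s)\,x(t-s)\,ds,
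\end{equation}
where $\kappa\ne0$, $r>0$, and $k$ is integrable and of bounded variation. The
measure $m_f$ remains arbitrary. Put
\[
\nu=\frac\alpha2,\quad \theta=(1-\nu)\frac\pi2,\quad \beta=\frac2\alpha-2,\quad
\Sigma=\{z\ne0:|\arg z|<\theta\},\quad D=\Sigma\cap(1-\Sigma).
\]
The set $D$ is a rhombus with vertices $0$, $1$ and
$z_\pm=\frac12\pm\frac i2\tan\theta$. For an integer $n\ge0$, let $\cA_n$ be the
Hilbert space of holomorphic functions on $D$ with $F(1-z)=F(z)$ and
\[
\int_D|F(z)|^2\,\frac{\dist(z,\partial D)^{\beta+2n}}{|z(1-z)|^{2n}}<\infty .
\]
Integrals over plane regions are taken with respect to area.

\begin{theorem}\label{stairs}
Consider \eqref{heat} with $g$ as in \eqref{point}, and let $nr<T\le(n+1)r$. Then
$\Ran W$ consists exactly of the real functions $x_1\in C[0,1]$ such that
$x_1(0)=x_1(1)=0$ and $x_1''$ is the restriction to $(0,1)$ of an element of
$\cA_n$.
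\end{theorem}

The function $((z-z_+)(z-z_-))^{-\tau}$ belongs to $\cA_n$ if and only if
$\tau<n+1/\alpha$. So each delay interval raises by one the order of the
singularities that $x_1''$ may have at $z_\pm$, however small $\kappa$ is.

For $\alpha=1$ and no delay, the underlying description is that of \cite{ho}. We
follow the scheme of \cite{hkt,ors,knt,ho}, which treats a sector first and then
separates singularities. The classical form of the result for a sector goes back
to \cite{ahs}. The delay enters in Steps 4 and 5, the last of which is a
compactness--uniqueness argument in the spirit of \cite{elt}.

\begin{proof}
We allow complex controls. The real case follows by taking real parts. For
$z\in\Sigma$ put
\[
d(z)=\dist(z,\partial\Sigma)=|z|\sin(\theta-|\arg z|),\qquad
w_j(z)=d(z)^\beta\big(d(z)/|z|\big)^{2j}.
\]
Let $\cB_j$ be the space of holomorphic functions on $\Sigma$ with
$\int_\Sigma|F|^2w_j<\infty$. For $z\in D$ with $\re z\le\frac12$ we have
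$w_n(z)\le w_n(1-z)$. It follows that the weight of $\cA_n$ is comparable to
$\min(w_n(z),w_n(1-z))$. Hence
\[
\cS F(z)=F(z)+F(1-z)
\]
maps the holomorphic functions in $L^2(D,w_n)$ boundedly into $\cA_n$. We also
note that
\begin{equation}\label{decay}
\re(zp^\nu)\ge|p|^\nu d(z)\qquad(z\in\Sigma,\ \re p\ge0).
\end{equation}

\step{Step 1.} \emph{Reduction.}
Let $\mathcal G$ be the Green operator of $-\partial_\xi^2$. Its kernel is at most
$\xi(1-\xi)$ in the variable of integration. Solving the boundary value problem
gives
\[
(\Delta(p)-A)^{-1}1=\mathcal G\cS\widehat K(p,\cdot),\qquad
\widehat K(p,\xi)=\frac{e^{-\xi\sqrt{\Delta(p)}}}{1+e^{-\sqrt{\Delta(p)}}} .
\]
By \eqref{symbol}, $|\widehat K(p,\xi)|\le Ce^{-c\xi|p|^\nu}$, so
$\|K(\cdot,\xi)\|\le C\xi^{-1/\alpha}$. Since $1/\alpha<2$, Fubini's theorem
applies and gives
\[
Wu=\mathcal G\cS Yv,\qquad Yv(\xi)=\int_0^TK(t,\xi)v(t)\,dt,\qquad v=u(T-\cdot).
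\]
Thus $Wu$ is the continuous function that vanishes at $0$ and $1$ and has second
derivative $-\cS Yv$. It remains to prove that $\cS Y$ maps $L^2(0,T)$ onto
$\cA_n$.

\step{Step 2.} \emph{The sector.}
Let $M_\nu$ be the M-Wright function. It is entire, it is nonnegative on
$(0,\infty)$, and
\[
\int_0^\infty t^\varsigma M_\nu(t)\,dt
=\frac{\Gamma(1+\varsigma)}{\Gamma(1+\nu\varsigma)}\qquad(\re\varsigma>-1).
\]
For $z>0$, the function $q_0(t,z)=\nu zt^{-1-\nu}M_\nu(zt^{-\nu})$ has Laplace
transform $e^{-zp^\nu}$; see \cite{mmp} for these facts. By \eqref{decay} and
analytic continuation, the last one holds for all $z\in\Sigma$, and
$z\mapsto q_0(\cdot,z)$ is holomorphic from $\Sigma$ to $L^2(0,\infty)$. With
$\Theta=z\partial_z$, put
\[
q_j=(-1)^j\binom{\Theta/2}{j}q_0,\qquad
\Psi_jh(z)=\int_0^\infty q_j(t,z)h(t)\,dt .
\]
Each $q_j(t,\cdot)$ is entire, and for every $\delta>0$,
\begin{equation}\label{late}
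|q_j(t,z)|\le C_{j,\delta}\,t^{-1-\nu}\qquad(t\ge\delta,\ z\in D).
\end{equation}
We show that \emph{$\Psi_j$ is an isomorphism from $L^2(0,\infty)$ onto $\cB_j$}.

Put $F^\sharp(\zeta)=e^{\zeta/\alpha}F(e^\zeta)$. Then
\[
\int_\Sigma|F|^2w_j=\int_{|\im\zeta|<\theta}|F^\sharp(\zeta)|^2
\sin^{\beta+2j}(\theta-|\im\zeta|).
\]
By the Paley--Wiener theorem for a strip, the Fourier transform of
$F^\sharp|_\R$ identifies $\cB_j$ with the $L^2$ space on $\R$ of weight
\[
\int_{-\theta}^\theta e^{-2y\phi}\sin^{\beta+2j}(\theta-|\phi|)\,d\phi
\asymp e^{2\theta|y|}(1+|y|)^{-\beta-2j-1}.
\]
The substitution $t=e^{\tau/\nu}$ shows that $(\Psi_0h)^\sharp|_\R$ is the
convolution of $e^{(1+1/\alpha)\tau}M_\nu(e^\tau)$ with
$e^{\tau/\alpha}h(e^{\tau/\nu})$. The latter function ranges over $L^2(\R)$ and
has norm $\sqrt\nu\,\|h\|_{L^2(0,\infty)}$. So $\Psi_j$ becomes multiplication by
\[
(-1)^j\binom{-\varsigma/2}{j}\frac{\Gamma(1+\varsigma)}{\Gamma(1+\nu\varsigma)},
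\qquad\varsigma=\frac1\alpha-iy .
\]
This multiplier has no zeros. By Stirling's formula, its squared modulus is
comparable to $e^{-2\theta|y|}(1+|y|)^{\beta+2j+1}$, which proves the assertion.

\step{Step 3.} \emph{The map $\cS:\cB_n\to\cA_n$ is onto.}
Let $F\in\cA_n$ and $\tau=\beta+2n$. Take a smooth function $\chi_0$ equal to $1$
on $[0,\frac13]$ and to $0$ on $[\frac23,1]$, and set
\[
\chi(z)=\chi_0\Big(\frac{d(z)}{d(z)+d(1-z)}\Big),\qquad z\in D .
\]
Where $\chi\ne0$ we have $w_n(z)\le Cw_n(1-z)$. Hence $\chi F$, extended by zero,
is locally Lipschitz on $\Sigma$ and belongs to $L^2(\Sigma,w_n)$. The same holds
for $(1-\chi)F$ on $1-\Sigma$, with the weight $w_n(1-z)$.

Write $F\bar\partial\chi=\phi_++\phi_-$ according to the sign of $\im z$. Where
$\phi_\pm\ne0$, both $d(z)$ and $d(1-z)$ are comparable to $|z-z_\pm|$, and
$|\nabla\chi|\le C/|z-z_\pm|$. Therefore
$\int|\phi_\pm|^2|z-z_\pm|^{\tau+2}<\infty$.

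The set $\Sigma\cup(1-\Sigma)$ does not meet the vertical ray from $z_\pm$
directed away from the real axis. So $(z-z_\pm)^{(\tau+1)/2}$ has a holomorphic
branch $\pi_\pm$ on it, and
\[
V_\pm(z)=\frac1{\pi\,\pi_\pm(z)}\int_{\zeta\in D}
\frac{\pi_\pm(\zeta)\phi_\pm(\zeta)}{z-\zeta}
\]
solves $\bar\partial V_\pm=\phi_\pm$ there. The kernel
$|z|^{-1/2}|z-\zeta|^{-1}|\zeta|^{-1/2}$ is bounded on $L^2(\C)$, by Schur's test
with the function $|\zeta|^{-1}$. It follows that
$\int|V_\pm|^2|z-z_\pm|^\tau<\infty$.

On their domains, $w_n(z)$ and $w_n(1-z)$ are at most $C|z-z_\pm|^\tau$, for either
sign. Put $V=V_++V_-$. Then $F_0=\chi F-V$ belongs to $\cB_n$, and
$(1-\chi)F+V=F_1(1-\cdot)$ with $F_1\in\cB_n$. Since $F$ is symmetric,
$F=\frac12\cS(F_0+F_1)$.

\step{Step 4.} \emph{Expansion in the delay.}
We have $\Delta(p)=p^\alpha(1-\kappa e^{-rp})-a(p)$, where
$a=p^\alpha\widehat k+\widehat{m_f}$ is bounded for $\re p\ge1$. Put $s=|p|^\nu$
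and
\[
\mu=p^\nu\sqrt{1-\varepsilon-a(p)p^{-\alpha}},\qquad
Q(\varepsilon,p,z)=\frac{e^{-\mu z}}{1+e^{-\mu}}
=\sum_{j\ge0}\varepsilon^jQ_j(p,z).
\]
Choose $\varepsilon_0$ small and enlarge $\gamma$, so that
$|\kappa|e^{-r\gamma}\le\varepsilon_0/2$ and
\[
\re\mu\ge cs,\qquad|\mu-p^\nu\sqrt{1-\varepsilon}|\le C/s
\qquad(|\varepsilon|\le\varepsilon_0,\ \re p\ge\gamma).
\]
For $z\in D$ and $|\varepsilon|\le\varepsilon_0/(1+s|z|)$, inequality
\eqref{decay} then gives
\[
\big|Q(\varepsilon,p,z)-e^{-zp^\nu\sqrt{1-\varepsilon}}\big|
\le Cs^{-1}e^{-sd(z)} .
\]
Multiplying $z$ by $\sqrt{1-\varepsilon}$ amounts to applying
$(1-\varepsilon)^{\Theta/2}$. Hence the $j$th Taylor coefficient of
$e^{-zp^\nu\sqrt{1-\varepsilon}}$ is $\widehat{q_j}(p,z)$. By Cauchy's estimate and
the Paley--Wiener theorem, $Q_j=\widehat{q_j}+\widehat{\varrho_j}$, where
$\varrho_j(t,z)$ vanishes for $t<0$ and
\[
|\widehat{\varrho_j}(p,z)|\le Cs^{-1}(1+s|z|)^je^{-sd(z)}\qquad(j\le n).
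\]
In polar coordinates, the angular integral of
$e^{-2sd(z)}\sin^{\beta+2n}(\theta-|\arg z|)$ is at most
$C(1+s|z|)^{-\beta-2n-1}$. Consequently
\[
\int_D|\widehat{\varrho_j}(p,\cdot)|^2w_n
\le Cs^{-2}\int_0^C\frac{t^{\beta+1}\,dt}{(1+st)^{\beta+1}}
\le Cs^{-\beta-3}=C|p|^{-1-\nu}.
\]
This is integrable on $\re p=\gamma$. So
$\cR_jh=\int_0^\infty\varrho_j(t,\cdot)h(t)\,dt$ defines a Hilbert--Schmidt
operator from $L^2((0,\infty),e^{2\gamma t}dt)$ to the holomorphic functions in
$L^2(D,w_n)$.

For $\xi\in(0,1)$ we have $\widehat K(p,\xi)=Q(\kappa e^{-rp},p,\xi)$, and
$|Q(\varepsilon,p,\xi)|\le Ce^{-c\xi s}$ for $|\varepsilon|\le\varepsilon_0$. The
Taylor remainder after order $n$ is thus $O(e^{-(n+1)r\re p}e^{-c\xi s})$. Its
inverse transform vanishes for $t<(n+1)r$, and so on $(0,T)$. Extending $v$ by
zero, we arrive at
\begin{equation}\label{expand}
Yv=\sum_{j=0}^n\kappa^j(\Psi_j+\cR_j)\big[v(\cdot+jr)\big].
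\end{equation}
Since $w_n\le w_j$ for $j\le n$, the operator $\cS Y:L^2(0,T)\to\cA_n$ is bounded.

\step{Step 5.} \emph{The operator $\cS Y$ is onto.}
Given $h\in L^2(0,\infty)$, let $v(t)=h(t-nr)$ for $nr<t<T$ and $v=0$ elsewhere.
By \eqref{late}, \eqref{expand} and Step 4,
\[
\cS Yv=\kappa^n\cS\Psi_nh+\mathcal Kh ,
\]
where $\mathcal K$ is Hilbert--Schmidt. Indeed, the terms with $j<n$ involve $q_j$
only for $t\ge r$, and the truncation of $h$ involves $q_n$ only for $t\ge T-nr$.
By Steps 2 and 3, $\cS\Psi_n$ is onto. A compact perturbation of a surjection
between Hilbert spaces has closed range of finite codimension. The range of
$\cS Y$ contains such a subspace, and is therefore closed.

Let $\ell$ be a bounded linear functional on $\cA_n$ that vanishes on this range,
and let $\delta=\min(r,T)$. By \eqref{expand}, the functional
$h\mapsto\ell(\cS(\Psi_0+\cR_0)h)$ vanishes on $L^2(0,\delta)$. Take
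$h(t)=e^{-pt}$ with $p\ge\gamma+1$, and put $\mu=\sqrt{p^\alpha-a(p)}$. We obtain
\[
|\Lambda(\mu)|\le Ce^{-\delta p}\cosh(\mu/2),\qquad\text{where }
\Lambda(\mu)=\ell\big(\cosh\mu(z-\tfrac12)\big).
\]
The function $\Lambda$ is entire of exponential type. Since $\mu\sim p^\nu$ takes
all large real values, $\Lambda$ decays faster than every exponential on the
positive axis. Its Laplace transform is then entire, and equals
$\sum_{j\ge0}\Lambda^{(j)}(0)\zeta^{-j-1}$ for large $|\zeta|$. By Liouville's
theorem, $\Lambda=0$.

Thus $\ell$ annihilates all even powers of $z-\frac12$, and hence $\cS F$ for every
entire $F$. This includes $\cS\Psi_nh$ for all $h$ with compact support in
$(0,\infty)$. By Steps 2 and 3 these functions are dense in $\cA_n$. Therefore
$\ell=0$, and the range is all of $\cA_n$.
\end{proof}

If $\kappa=0$, the sum \eqref{expand} has a single term, and the same proof applies
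with $n=0$ for every $T$. The growth of the reachable set in Theorem \ref{stairs}
is therefore due to the neutral point delay alone. Neither the kernel $k$ nor any
delay in $f$ can produce it.

\end{document}
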